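# Markov Codebooks of Logarithmic Order for Stochastic Lossy Coding of Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov random codebooks were proposed as a tractable alternative to codebooks built from long super-symbols, but the order they require was not quantified. This paper shows that, at positive distortion, a Markov codebook can store a hidden state in its own recent letters at almost no cost in rate. For every $N$-state hidden Markov codebook whose emission probabilities are bounded below, we construct a Markov codebook of order $O(\log(N/\epsilon))$ whose $d$-match rate is larger by at most $\epsilon$. One codebook serves all finite-alphabet stationary ergodic sources, all normalized distortion measures, and all distortion levels above a given positive bound. The implied constant depends only on the two lower bounds.

We then bound the worst-case order needed to come within a small $\epsilon$ of the rate-distortion function, as $N\to\infty$, for binary $N$-state hidden Markov sources with emission probabilities at least $\delta$ under Hamming distortion $d$. For $0<d<\delta$, and in the limit $\epsilon\to0$, the order lies between $\log N/\Gamma$ and $2\log N/\Gamma$, where $\Gamma$ is the equivocation of a single-letter test channel. At $d=0$ it is $\Theta(\log N/\epsilon)$, and for $\delta\le d<1/2$ the same holds up to a factor $\log(1/\epsilon)$. Super-symbols require length $\Theta(\log N/\epsilon)$ at every $d<1/2$.

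## 1 Introduction

String matching turns a probability model into a source code. In lossless coding the best model is the source distribution itself, and the Lempel–Ziv algorithm [1] draws its codewords directly from the past of the source. In lossy coding the best codebook distribution generally differs from the source distribution, and must be found by a mechanism such as gold-washing [2] or natural type selection (NTS) [3].

For sources with memory, Elshafiy, Namazi, Zamir and Rose [4] ran NTS on independent super-symbols. This approaches the rate-distortion bound only as the super-symbol length grows, and the number of parameters is exponential in that length. Elshafiy and Rose [5] therefore proposed Markov codebooks of a prescribed order, which can be fitted by counting transitions. Their number of parameters is also exponential in the order. The value of the proposal thus depends on whether a Markov codebook needs substantially less memory than a super-symbol codebook for the same rate.

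The known general bounds give no such advantage. Suppose that the source has $N$ hidden states.

- Super-symbols of length $\log N/\epsilon$ come within $\epsilon$ of the rate-distortion function, by the bound of Wyner and Ziv [6]. See [7] for a recent study of this approximation for binary Markov sources.
- A Markov model of order $\log N/\epsilon$ comes within $\epsilon$ of the entropy rate. Sharan, Kakade, Liang and Valiant [8] showed that this window length is needed in general for prediction.

Exponential convergence in the order is classical for a fixed chain with positive transitions [9], but the exponent depends on how quickly that chain forgets.

We show that lossy coding behaves differently. Many codewords match a given source word about equally well, and the choice among them can record the hidden state. A later step of the chain reads the state from its context and records the next one. Memory is thereby carried over any distance by a chain of order $O(\log(N/\epsilon))$, provided that the emission probabilities and the distortion level are bounded away from zero (Theorem 1). No mixing assumption is needed.

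For binary hidden Markov sources under Hamming distortion, Theorem 2 identifies the range in which the advantage over super-symbols is exponential in $\log(1/\epsilon)$. It is the open interval between zero distortion and the lower bound on the emission probabilities. In that interval the number of contexts is polynomial in $N/\epsilon$, while the super-alphabet has worst-case size $N^{\Theta(1/\epsilon)}$.

Carrying a message by choosing a word from a prescribed bin is a familiar idea in coding with side information [10], steganography [11], and joint embedding and compression [12]. We also use linear codes as randomness extractors [13] and leftover hashing [14]. The contribution here is to make the message the codebook's own state, so that the result is a homogeneous finite-order Markov chain, and to bound from below the order of any competing chain.

Section 2 fixes notation, and Section 3 reviews the two earlier codebook designs. Section 4 presents the construction and the main results. Section 5 gives an example, which also shows that NTS need not find these codebooks, and Section 6 concludes. Complete proofs are in the appendices.

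## 2 Background on Random Coding

All alphabets are finite, $|\mathcal Y|\ge2$, logarithms are natural, and $h$ is the binary entropy function. A distortion measure $\rho:\mathcal X\times\mathcal Y\to[0,1]$ is *normalized* if $\min_y\rho(x,y)=0$ for every $x$. For words of length $L$, write $\rho(\mathbf x,\mathbf y)=\sum_t\rho(x_t,y_t)$. The source $P$ is stationary and ergodic, with entropy rate $\bar H(P)$ and rate-distortion function $R(P,d)$.

We identify a random codebook with the distribution $Q$ of its codewords. The encoder sends the index of the first codeword in the ball $\mathcal B(\mathbf x,d)=\{\mathbf y:\rho(\mathbf x,\mathbf y)\le Ld\}$. The resulting $d$-match rate is

$$R(P,Q,d)=\limsup_{L\to\infty}\frac1L\,\mathbb E\big[-\log Q(\mathcal B(\mathbf X,d))\big].$$

For $\beta\ge0$, define

$$Z_Q(\mathbf x,\beta)=\sum_{\mathbf y}Q(\mathbf y)e^{-\beta\rho(\mathbf x,\mathbf y)},\qquad F(P,Q,\beta)=\limsup_{L\to\infty}\frac1L\,\mathbb E[-\log Z_Q(\mathbf X,\beta)].$$

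The Chernoff bound gives, for every $Q$,

$$R(P,Q,d)\ \ge\ \sup_{\beta\ge0}\{F(P,Q,\beta)-\beta d\}.\tag{1}$$

Equality holds in (1) when $Q$ is a stationary finite-order Markov chain with positive transition probabilities, $\rho$ is normalized, and $d>0$. This is the generalized asymptotic equipartition property [15], [16].

Three kinds of codebook will be compared.

- A *super-symbol codebook of length $b$* concatenates i.i.d. words of $b$ letters.
- A *Markov codebook of order $M$* is a time-homogeneous chain of order $M$ on $\mathcal Y$, with any initial distribution.
- An *$N$-state codebook with floor $\eta$* has a hidden Markov chain $(S_t)_{t\ge0}$ on $N$ states. Given this chain, the letters $Y_t$ are independent with distributions $q(\cdot|S_t)$, and $q(y|s)\ge\eta$ for all $y$ and $s$.

For $0<\delta<1/2$, let $\mathcal P(N,\delta)$ be the class of binary hidden Markov sources with floor $\delta$ whose hidden chain is stationary, irreducible, and has at most $N$ states. The hidden chain may be periodic or arbitrarily slow to mix. The class contains every binary function of such a chain observed through a binary symmetric channel $\mathrm{BSC}(\delta)$. For this class the distortion measure is always Hamming.

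Let $P\in\mathcal P(N,\delta)$ emit a one with probability $p_s$ in state $s$, and let $d\le\delta$. The source can be generated as

$$Y_t\mid S_t\ \sim\ \mathrm{Bern}\Big(\frac{p_{S_t}-d}{1-2d}\Big),\qquad X_t=Y_t\oplus E_t,\tag{2}$$

where $(E_t)$ is i.i.d. $\mathrm{Bern}(d)$ and independent of $(S,Y)$. This joint distribution meets the Shannon lower bound, so

$$R(P,d)=\bar H(P)-h(d).\tag{3}$$

For $0<d<\delta$, define

$$\Gamma(d)=h\Big(\frac{\delta-d}{1-2d}\Big)+h(d)-h(\delta)>0.$$

This is the equivocation $H(Y|X)$ of the optimal test channel for a $\mathrm{Bern}(\delta)$ letter at distortion $d$. It tends to zero at both ends of the interval.

## 3 Super-Symbols and Markov Approximation

Let $R_b(P,d)$ be the least mutual information between $b$ source letters and a reproduction with expected distortion at most $bd$. Wyner and Ziv [6] showed that $R_b(P,d)-bR(P,d)\le H(X_1^b)-b\bar H(P)$. The right side is the information between $X_1^b$ and the past. For a source with $N$ hidden states it is at most $\log N$, and hence

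$$\frac1bR_b(P,d)\le R(P,d)+\frac{\log N}{b}.\tag{4}$$

The Markov version of NTS [5] collects $K$ $d$-matching codewords and replaces the transition probabilities by their pooled empirical frequencies. This suggests taking the order-$M$ Markov approximation of the optimal reproduction process as the codebook. If that process has $N$ states, as in (2), the divergence rate of the approximation is

$$H(Y_0|Y_{-M}^{-1})-\bar H(Y)\le\frac{\log N}{M+1}.\tag{5}$$

Both designs discard dependence that spans more than their memory, and both lead to memory $\log N/\epsilon$. To do better, we give up reproducing the window statistics of the optimal process. The rate depends on $Q$ only through sums over exponentially many codewords. These sums can be nearly preserved when the mass of $Q$ is moved to a sparse set of words.

## 4 Proposed Markov Codebook

Let $Q$ be an $N$-state codebook with floor $\eta$, and let $d_0>0$ be the smallest distortion level of interest. Set

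$$\beta_0=\frac{1+\log(1/\eta)}{d_0},\qquad \kappa=\eta e^{-\beta_0}.$$

Call a distribution on words *admissible* if its letters are independent and each letter takes each value with probability at least $\kappa$. We need a hash function that is nearly uniform under every admissible distribution, even on overlapping windows.

*Lemma 1:* There is an integer $C_0=C_0(\kappa)$ with the following property. For every $\ell\ge1$ and $b=C_0\ell$, there is a map $\varphi:\mathcal Y^b\to\{0,1\}^\ell$ such that, under every admissible distribution of $Y_1^{2b}$,

$$\big|\,2^{\ell}\,\mathbb P(\varphi(Y_1^b)=a)-1\big|\le4^{-\ell},\tag{6}$$

$$\mathbb P\big(\varphi(Y_1^b)=a,\ \varphi(Y_{b+1}^{2b})=a',\ \varphi(Y_{\tau+1}^{\tau+b})=a''\big)\le2\cdot8^{-\ell},\tag{7}$$

for all $a,a',a''$ and all $1\le\tau<b$.

The proof is in Appendix A. Given $\epsilon\in(0,1/2]$, let $\ell$ be the least positive integer with $2^\ell\ge32C_0\ell N/\epsilon$. Identify the $N$ states with distinct elements of $\{0,1\}^\ell$. A window of $b$ letters is *marked* if its hash value is a state.

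Let $A(\mathbf y,s'|s)$ be the probability that $Q$, started in state $s$, emits $\mathbf y\in\mathcal Y^b$ and ends in state $s'$. Define a distribution on marked blocks by

$$G_s(\mathbf y)=\frac{2^\ell A(\mathbf y,\varphi(\mathbf y)\,|\,s)}{\nu_s},\tag{8}$$

where $\nu_s$ is the normalizing constant. Thus $G_s$ keeps a block only when its hash value names its final state. Conditioning on the hidden path and applying (6) gives $|\nu_s-1|\le4^{-\ell}$.

---

**Algorithm 1: Next letter of the codebook $Q'$, given the last $M=2b$ letters**

1. With probability $\epsilon/4$, return a uniform letter.
2. Otherwise, find the least $\tau\in\{0,\dots,b-1\}$ such that the window ending $\tau$ letters ago is marked. Let $s$ be its hash value.
3. Draw a block from $G_s$, conditioned on its first $\tau$ letters being the last $\tau$ letters emitted. Return letter $\tau+1$ of this block.
4. If step 2 finds no window, or the condition in step 3 has probability zero, return a uniform letter.

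---

The rule uses no clock and no hidden variable. All its transition probabilities are positive, and we start it in its stationary distribution.

**Theorem 1:** For all $\eta,d_0>0$ there is a constant $C=C(\eta,d_0)$ with the following property. For every $\epsilon\in(0,1/2]$ and every $N$-state codebook $Q$ with floor $\eta$, the Markov codebook $Q'$ has order $M\le C\log(N/\epsilon)$ and satisfies

$$R(P,Q',d)\ \le\ \sup_{\beta\ge0}\{F(P,Q,\beta)-\beta d\}+\epsilon\ \le\ R(P,Q,d)+\epsilon\tag{9}$$

for every stationary ergodic source $P$, every normalized distortion measure, and every $d\ge d_0$.

In outline, fix a source word and a hidden path, and weight the codewords by $e^{-\beta\rho}$. The weighted letters have an admissible distribution. Each block therefore passes its hash test with probability close to $2^{-\ell}$, which the factor $2^\ell$ in (8) repays. By (7), a window that straddles two blocks is rarely marked, so the rule keeps track of the block boundaries. The details are in Appendix B.

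*Corollary 1:* Let $0<d<\delta$ and $\epsilon\in(0,1/2]$. Every $P\in\mathcal P(N,\delta)$ has a Markov codebook $Q'$ of order at most $C(\delta,d)\log(N/\epsilon)$ with $R(P,Q',d)\le R(P,d)+\epsilon$.

*Proof.* Let $Q$ be the distribution of $Y$ in (2), which has floor $(\delta-d)/(1-2d)$. Jensen's inequality under that joint distribution gives $\mathbb E[-\log Z_Q(\mathbf X,\beta)]\le I(\mathbf X;\mathbf Y)+\beta Ld$. By (3), $F(P,Q,\beta)-\beta d\le R(P,d)$ for every $\beta$. Now apply (9). ∎

We next ask how much order is necessary. Fix $\delta$ and $d$. Let $M^*(N,\epsilon)$ be the least $M$ such that every $P\in\mathcal P(N,\delta)$ has an order-$M$ Markov codebook with $R(P,Q,d)\le R(P,d)+\epsilon$. Define $b^*(N,\epsilon)$ in the same way for super-symbol codebooks of length at most $b$. Put

$$\mu^-(\epsilon)=\liminf_{N\to\infty}\frac{M^*(N,\epsilon)}{\log N},\qquad \mu^+(\epsilon)=\limsup_{N\to\infty}\frac{M^*(N,\epsilon)}{\log N}.$$

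**Theorem 2:** Let $0<\delta<1/2$ and $0\le d<1/2$. There are positive constants $c$ and $C$, depending only on $\delta$ and $d$, such that the following hold for all sufficiently small $\epsilon>0$.

(a) If $0<d<\delta$, then
$$\mu^+(\epsilon)\le\frac{2}{\Gamma(d)}\qquad\text{and}\qquad\lim_{\epsilon\to0}\mu^-(\epsilon)\ge\frac1{\Gamma(d)}.$$

(b) If $d=0$, then $c/\epsilon\le\mu^-(\epsilon)\le\mu^+(\epsilon)\le C/\epsilon$.

(c) If $\delta\le d<1/2$, then
$$\frac{c}{\epsilon\log(1/\epsilon)}\le\mu^-(\epsilon)\le\mu^+(\epsilon)\le\frac C\epsilon .$$
At $d=\delta$, the upper bound improves to $C/(\epsilon\log(1/\epsilon))$.

(d) In all three cases, $c\log N/\epsilon\le b^*(N,\epsilon)\le C\log N/\epsilon$ for all large $N$.

Part (b) is essentially the prediction result of [8] and is included for comparison.

Part (a) says that each letter of context holds about $\Gamma(d)$ nats of state. The upper bound uses a random hash that extracts all of this equivocation. The factor two arises because the context contains one finished block and one block in progress.

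For the lower bounds, the source emits a noisy message, pauses, and repeats the message. A codebook benefits from the repetition only if its context carries the message through the pause. During the pause the context must also describe fresh source letters, so only its conditional entropy given those letters is available. When $d\ge\delta$, the optimal reproduction of the pause is all zeros, and storage must be paid for in rate. Appendices C and D give the proofs.

## 5 Toy Example

Let $0<d<\delta$. Consider a source that repeats the following cycle, starting from a uniformly random phase. It draws $k$ fair bits and emits them through a $\mathrm{BSC}(\delta)$. It then emits $\Lambda k$ fresh fair bits. Finally it emits the first $k$ bits again, with fresh noise.

This source belongs to $\mathcal P(N,\delta)$ with $N=(\Lambda+2)k2^k$. Fix an integer $\Lambda>2C(\delta,d)$, take $k$ large, and prescribe the order $M=\Lambda k$. By Corollary 1, some Markov codebook of order $M$ is within $2^{-k}$ of $R(P,d)$.

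Any $M+1$ consecutive letters of the source are independent fair bits. The same is true of the optimal reproduction (2). Its order-$M$ Markov approximation is therefore the uniform codebook. By (3), the excess rate of that codebook is

$$\log2-\bar H(P)=\frac{\log 2-h(2\delta(1-\delta))}{\Lambda+2},$$

which does not decrease with $k$.

Under the uniform codebook, the first $d$-matching codeword is the source word plus an independent error word, uniform on a Hamming ball. Its windows of $M+1$ letters are again uniform. In the limit $K\to\infty$, the uniform codebook is thus a fixed point of Markov NTS at every word length $L>M$. Contrary to the statement in [5], a strictly positive start does not ensure convergence to the best codebook of the prescribed order. Theorems 1 and 2 concern the best codebook, and make no claim about how to learn it.

## 6 Conclusion

At positive distortion, a Markov codebook of logarithmic order can replace any hidden Markov codebook whose emission probabilities are bounded below. For binary hidden Markov sources under Hamming distortion with $0<d<\delta$, this reduces the worst-case memory from $\Theta(\log N/\epsilon)$ letters for super-symbols to $O(\log(N/\epsilon))$. At the other distortion levels below $1/2$, the worst-case saving is at most a factor of order $\log(1/\epsilon)$.

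We have not closed the factor of two in Theorem 2(a), or the logarithmic gap for $d>\delta$. It also remains open whether a backward-adaptive rule can learn such codebooks efficiently.

## Appendix A - Proof of Lemma 1: A Hash for Overlapping Windows

Fix a letter $y_0$ and put $z_t=\mathbf 1\{y_t=y_0\}$. Let $g_1,\dots,g_b$ be independent uniform vectors in $\mathbb F_2^\ell$, and set $\varphi(y_1^b)=\sum_iz_ig_i$. For $1\le\tau<b$ and $(v,v',v'')\ne0$, consider

$$v\cdot\varphi(y_1^b)+v'\cdot\varphi(y_{b+1}^{2b})+v''\cdot\varphi(y_{\tau+1}^{\tau+b}),\tag{10}$$

which is a linear form in $z_1,\dots,z_{2b}$.

At least $b/3$ of its coefficients are independent fair bits. This is clear if $v''=0$. Otherwise, for $1\le i\le b$, the coefficient of $z_{\tau+i}$ is $v''\cdot g_i+u_i\cdot g_{i+\tau}$, where $u_i\in\{v,v'\}$ and the index of $g$ is taken modulo $b$. The graph joining $i$ to $i+\tau$ modulo $b$ has no loops and has degree at most two. It therefore has an independent set of size at least $b/3$. Given the vectors $g_j$ outside this set, the coefficients indexed by the set are independent and fair.

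By Hoeffding's inequality, (10) has fewer than $b/12$ nonzero coefficients with probability at most $e^{-b/24}$. Choose $C_0$ so large that, for all $\ell\ge1$,

$$b\,8^\ell e^{-b/24}<1,\qquad(1-2\kappa)^{b/12}\le8^{-\ell}.$$

A union bound gives a choice of $g_1,\dots,g_b$ for which every form (10) has at least $b/12$ nonzero coefficients.

Under an admissible distribution, the $z_t$ are independent and $|\mathbb E(-1)^{z_t}|\le1-2\kappa$. Every nontrivial Fourier coefficient of the triple of hash values thus has modulus at most $8^{-\ell}$. Fourier inversion on $\mathbb F_2^{\ell}$ gives (6), and inversion on $\mathbb F_2^{3\ell}$ gives (7). ∎

## Appendix B - Proof of Theorem 1: Storing the State in the Context

The choice of $\ell$ gives $M=2C_0\ell\le C\log(N/\epsilon)$ and

$$\theta:=4bN2^{-\ell}\le\epsilon/8.$$

We prove that, for some $c>0$ independent of $L$, $\mathbf x$ and $\beta$,

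$$Z_{Q'}(\mathbf x,\beta)\ge c\,e^{-\epsilon L}Z_Q(\mathbf x,\beta)\qquad\text{for all }\mathbf x\in\mathcal X^L,\ 0\le\beta\le\beta_0.\tag{11}$$

Deleting the last letter changes either partition function by a factor of at most $e^{\beta_0}$. We may therefore assume that $L=nb$ with $n\ge2$.

**Clean words.** Divide $\mathbf y$ into blocks $\mathbf y^1,\dots,\mathbf y^n$. Call it *clean* if all $n$ blocks are marked and no other window is marked. Along a clean word, step 2 of Algorithm 1 always finds the last completed block. Let $c_1>0$ be the least stationary probability of a context. Then

$$Q'(\mathbf y)\ge c_1(1-\epsilon/4)^L\prod_{j=3}^nG_{\varphi(\mathbf y^{j-1})}(\mathbf y^j).$$

Multiply the right side by $G_{s_0}(\mathbf y^1)G_{\varphi(\mathbf y^1)}(\mathbf y^2)\le1$, and average $s_0$ over the initial distribution of $Q$. Let $\mathcal H$ be the event that $\varphi(\mathbf Y^j)=S_{jb}$ for every $j$. By (8), every clean word satisfies

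$$Q'(\mathbf y)\ge c_1(1-\epsilon/4)^L\Big(\frac{2^\ell}{1+4^{-\ell}}\Big)^n\,\mathbb P_Q(\mathbf Y=\mathbf y,\ \mathcal H).\tag{12}$$

**The weight of clean words.** Fix $\mathbf x$, $\beta$ and the whole hidden path. Let $\tilde{\mathbb P}$ be the product distribution whose $t$-th factor is proportional to $q(y|S_t)e^{-\beta\rho(x_t,y)}$. It is admissible, so (6) gives

$$\tilde{\mathbb P}(\mathcal H)\ge\big(2^{-\ell}(1-4^{-\ell})\big)^n.$$

Given $\mathcal H$, the blocks remain independent. Let $\mathcal E_j$ be the event that some window straddling blocks $j$ and $j+1$ is marked. By (6) and (7),

$$\tilde{\mathbb P}(\mathcal E_j|\mathcal H)\le\frac{bN\cdot2\cdot8^{-\ell}}{4^{-\ell}(1-4^{-\ell})^2}\le\theta.$$

We use the Lovász local lemma [17] in the following form. Suppose that each of at most $n$ events is independent of the family of all but two of the others, and has probability at most $x(1-x)^2$. Then, with probability at least $(1-x)^n$, none occurs. Since $\theta\le1/8$, this applies with $x=2\theta$. Hence

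$$\tilde{\mathbb P}(\mathcal H,\ \mathbf Y\text{ clean})\ge\big(2^{-\ell}(1-4^{-\ell})(1-2\theta)\big)^n.\tag{13}$$

Multiply (12) by $e^{-\beta\rho(\mathbf x,\mathbf y)}$, sum over clean words, and apply (13) to each hidden path. This gives

$$\frac{Z_{Q'}(\mathbf x,\beta)}{Z_Q(\mathbf x,\beta)}\ge c_1(1-\epsilon/4)^L(1-3\theta)^n\ge c_1(1-5\epsilon/8)^L\ge c_1e^{-\epsilon L},$$

which is (11).

**Rates.** By (11), $F(P,Q',\beta)\le F(P,Q,\beta)+\epsilon$ for $\beta\le\beta_0$. Every source word has a reproduction at distortion zero, so $F(P,Q,\beta)\le\log(1/\eta)$.

The function $-\log Z_{Q'}(\mathbf x,\beta)$ is concave in $\beta$ and vanishes at zero. For $\beta>\beta_0$, it follows that

$$F(P,Q',\beta)\le\frac\beta{\beta_0}\big(\log(1/\eta)+\epsilon\big)\le\beta d.$$

These values of $\beta$ therefore do not raise the supremum in (1). Equality holds in (1) for $Q'$, and (9) follows. ∎

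## Appendix C - Proof of Theorem 2: Upper Bounds

### C.1 Two tools

**Change of measure.** Let $Q$ be a binary Markov or super-symbol codebook. Let $V_L$ be joint distributions of $(\mathbf X,\mathbf Y)$ with source marginal $P$. For $0<\xi<1/2$, form $Q^\xi$ by mixing each conditional distribution of $Q$, and its initial distribution, with the uniform distribution at weight $\xi$. For a super-symbol codebook, mix the block distribution. Then

$$R(P,Q^\xi,d)\le\limsup_L\frac{\mathcal D(V_L\|P\times Q)}L+2\xi+\log\frac2\xi\cdot\limsup_LV_L(\rho>Ld).\tag{14}$$

Indeed, data processing gives

$$\mathcal D(V_L(\cdot|\mathbf x)\|Q^\xi)\ge V_L(\mathcal B|\mathbf x)\log\frac1{Q^\xi(\mathcal B)}-\log2.$$

Up to constant factors, $Q^\xi(\mathbf y)$ is at least $(1-\xi)^LQ(\mathbf y)$ and at least $(\xi/2)^L$. These three facts yield (14).

**Framing.** Put $m=\lceil\sqrt b\,\rceil$. To *frame* a block of $b$ bits, overwrite its first $m$ positions by zeros, and overwrite positions $m+1,2m+1,\dots$ and position $b$ by ones. This affects $O(\sqrt b)$ positions. The others are called *free*.

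In a concatenation of framed blocks, a run of $m$ zeros occurs only at the start of a block. Hence any $2b$ consecutive letters determine the block boundaries, the last completed block, and the part of the current block emitted so far. A homogeneous first-order Markov chain of framed blocks is therefore a Markov codebook of order $2b$.

### C.2 The bounds of order $\log N/\epsilon$

For $d=0$, use the block marginal of the source or its Markov approximation. The bounds (4) and (5), the latter with $Y=X$, give the claims.

For $d>0$, put $\xi=\epsilon d/4$ and $B=4\log N/\epsilon$. The period of the hidden chain is at most $N$. For large $N$, the product of the primes in $[B,2B]$ exceeds $N$, by the prime number theorem. Some prime $b$ in this interval therefore does not divide the period, and the sequence of source blocks of length $b$ is ergodic.

Apply a test channel attaining $R_b(P,d-\xi)$ independently to each block, and let $Q$ be the product of its output distributions. By (4) and convexity of $R(P,\cdot)$, the divergence per letter is at most

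$$R(P,d-\xi)+\frac\epsilon4\le R(P,d)+\frac\xi d\log2+\frac\epsilon4.$$

The ergodic theorem gives $V_L(\rho>Ld)\to0$. Thus (14) proves the upper bound in (d).

Framing the output blocks does not increase the divergence, and adds $O(b^{-1/2})<\xi$ to the distortion per letter. It gives a Markov codebook of order $2b$, so $\mu^+(\epsilon)\le16/\epsilon$.

### C.3 The equivocation bound

Let $0<d'<d\le\delta$ with $h(d)-h(d')<\epsilon$. We prove

$$\mu^+(\epsilon)\le2/\Gamma(d').\tag{15}$$

For $d<\delta$, letting $d'\uparrow d$ gives the upper bound in (a). For $d=\delta$, take $\delta-d'$ to be a small constant multiple of $\epsilon$. Then $\Gamma(d')\ge c\epsilon\log(1/\epsilon)$, which gives the last claim in (c).

Write $\Gamma'=\Gamma(d')$, fix a small $\xi>0$, and put $b=\lceil\log N/(\Gamma'-3\xi)\rceil$. Below, $o(1)$ refers to $N\to\infty$ and is uniform over $\mathcal P(N,\delta)$. Let $V$ be the joint distribution (2), at distortion $d'$, on one block. Put $W=(S_0,S_b,X_1^b)$, and let $Y^\circ$ consist of the letters of $Y_1^b$ in the free positions.

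**The conditional probabilities are small.** The equivocation of a binary symmetric channel is a concave and symmetric function of its input distribution. Hence $H(Y_t|X_t,S_t=s)\ge\Gamma'$ for every $s$.

Given the hidden path, $-\log V(Y^\circ|S_0^b,X_1^b)$ is a sum of $b-O(\sqrt b)$ independent terms. Their means are at least $\Gamma'$ and their variances are uniformly bounded. The sum therefore exceeds $b(\Gamma'-\xi)$ with probability $1-o(1)$. By Markov's inequality, $V(Y^\circ|W)\le e^{b\xi}V(Y^\circ|S_0^b,X_1^b)$ except with probability $e^{-b\xi}$. Consequently

$$V(Y^\circ|W)\le e^{-b\xi}/N\tag{16}$$

with probability $1-o(1)$.

**Hashing.** Add unused labels if necessary so that there are exactly $N$ states. Let $\sigma$ be a uniformly random map from the values of $Y^\circ$ to the states, and set

$$U(W)=N\,V(\sigma(Y^\circ)=S_b\,|\,W).$$

For fixed $W$, the words satisfying (16) contribute to $U(W)$ a sum of independent terms. Its mean is their total conditional probability, and its variance is at most $e^{-b\xi}$. Therefore

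$$\mathbb E_\sigma\mathbb E_V|U(W)-1|\le e^{-b\xi/2}+2V(\text{(16) fails})=o(1).$$

Also, $Y^\circ$ has at least $Ne^{b\xi}$ possible values for large $N$, so $\sigma$ is onto with probability $1-o(1)$. Fix an onto map $\sigma$ with $\mathbb E_V|U(W)-1|=o(1)$.

Given $W$, draw a block $Y'$ from $V(\cdot|W)$ conditioned on $\sigma(Y^\circ)=S_b$. If $U(W)=0$, take any block satisfying this condition. The $\ell_1$ distance between the distribution of $(W,Y')$ and the measure $N\mathbf 1\{\sigma(Y^\circ)=S_b\}V$ equals $\mathbb E_V|U(W)-1|$.

The weight in this last measure does not involve $X$. After normalization, the measure therefore still makes $X_1^b\oplus Y_1^b$ an i.i.d. $\mathrm{Bern}(d')$ word independent of $(S_0,S_b,Y_1^b)$. All alphabets involved have logarithmic size $O(b)$, so continuity of entropy gives

$$H(X_1^b|S_0,S_b,Y')\ge b\,(h(d')-o(1)).\tag{17}$$

Now frame $Y'$. This preserves both (17) and the hash value. The framed block has distortion greater than $b(d+d')/2$ with probability $o(1)$.

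**Concatenation.** Apply this procedure to every block, independently given the source and the hidden path. Each output block determines its final state through $\sigma$. Given that state, the next output block is independent of all earlier ones. The distribution $Q$ of the output is thus a Markov codebook of order $2b$.

Given the boundary states, the pairs of source and output blocks are independent. By (17), for $L$ a multiple of $b$,

$$\mathcal D(V_L\|P\times Q)=I(\mathbf X;\mathbf Y')\le H(\mathbf X)-L\,(h(d')-o(1)).$$

Other lengths follow by truncation. Markov's inequality, applied to the fraction of blocks with distortion above $b(d+d')/2$, gives $\limsup_LV_L(\rho>Ld)=o(1)$. By (3) and (14),

$$R(P,Q^\xi,d)\le R(P,d)+h(d)-h(d')+2\xi+o(1).$$

Since $\xi$ can be taken arbitrarily small, (15) follows. ∎

## Appendix D - Proof of Theorem 2: Lower Bounds

### D.1 A source with a pause

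Fix integers $k,r,g\ge1$ and $f\ge0$. In each cycle the source draws $k$ fresh fair bits and emits, in order:

1. each bit $r$ times through a $\mathrm{BSC}(\delta)$;
2. a *pause* of $g$ independent $\mathrm{Bern}(\delta)$ letters;
3. each bit $r$ more times through a $\mathrm{BSC}(\delta)$;
4. $f$ independent fair letters.

The cycle length is $T=2rk+g+f$, and the initial phase is uniform. The hidden state consists of the position in the cycle and the $k$ bits, so the source belongs to $\mathcal P(T2^k,\delta)$.

We will take $g=\Lambda k$ and $f=O(k)$, with $r$ and $\Lambda$ fixed. Given $N$, let $k$ be the largest integer with $T2^k\le N$. Then $k\log2=(1-o(1))\log N$.

Let $d>0$ and fix $\beta>0$. For a random word $A$, define

$$\Phi(A)=\min_{P_{\hat A|A}}\{I(A;\hat A)+\beta\,\mathbb E\rho(A,\hat A)\}.$$

Let $\Phi_\delta$ and $\Phi_{1/2}$ be its values for a pause letter and a fair letter. Let $D_\delta$ and $D_{1/2}$ be the distortions of minimizing channels. From now on, $A$ and $A'$ denote the two $r$-letter images of one bit. Put

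$$\Sigma=2k\Phi(A)+g\Phi_\delta+f\Phi_{1/2}.$$

Take any test channel for the pair $(A,A')$, with mutual information $I_2$ and expected distortion $D_2$. Define

$$J=2\Phi(A)-I_2-\beta D_2,\qquad \zeta=Td-kD_2-gD_\delta-fD_{1/2}.$$

If $\zeta\ge0$, using these channels on the independent pieces of each cycle meets the distortion constraint. The unknown phase adds at most $\log T$ to the total mutual information. Hence

$$T\,R(P,d)\le\Sigma-\beta Td-kJ+\beta\zeta.\tag{18}$$

### D.2 What a context can carry

For a test channel with $X\sim\mathrm{Bern}(\delta)$, let $e=I(X;Y)+\beta\mathbb E\rho(X,Y)-\Phi_\delta\ge0$. Define

$$\psi(p)=\max\{H(Y|X)-p\,e\},$$

where the maximum is over all such channels. The function $\psi$ is nonnegative and non-increasing.

*Lemma 2:* Suppose that $\zeta\ge0$. Every Markov codebook of order $1\le M\le g$ satisfies

$$R(P,Q,d)-R(P,d)\ge\frac{kJ-M\psi(\lfloor g/M\rfloor)-\beta\zeta}{T}.\tag{19}$$

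Every super-symbol codebook of length at most $g$ satisfies (19) with the term $M\psi$ omitted.

*Proof.* Condition on the phase. For the channel $V(\mathbf y|\mathbf x)\propto Q(\mathbf y)e^{-\beta\rho(\mathbf x,\mathbf y)}$,

$$\mathbb E[-\log Z_Q(\mathbf X,\beta)]=\mathcal D(V\|P\times Q)+\beta\,\mathbb E\rho(\mathbf X,\mathbf Y).\tag{20}$$

Let $p=\lfloor g/M\rfloor$, and divide the first $pM$ letters of each pause into $p$ windows. Fix $i\le p$, and cut the word after the $i$-th window of every complete pause. Expand the divergence in (20) over the resulting segments by the chain rule. The two end segments contribute nonnegative amounts.

Consider a segment $\mathcal I$ between two cuts, preceded by the window $w$. Under $Q$, the word $Y_{\mathcal I}$ depends on the past only through $Y_w$. The segment therefore contributes at least

$$I(X_{\mathcal I};Y_{\mathcal I}|Y_w)\ge I(X_{\mathcal I};Y_{\mathcal I})-I(X_{\mathcal I};Y_w).$$

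The pause letters $X_w$ are independent of $X_{\mathcal I}$, so

$$I(X_{\mathcal I};Y_w)\le I(X_{\mathcal I};Y_w|X_w)\le\sum_{t\in w}H(Y_t|X_t).$$

The word $X_{\mathcal I}$ consists of $g$ pause letters, $f$ fair letters, and $2k$ words distributed as $A$. These pieces are independent, because the two images of each bit lie on opposite sides of a cut. Mutual information is superadditive over independent inputs. Thus

$$I(X_{\mathcal I};Y_{\mathcal I})+\beta\,\mathbb E\rho(X_{\mathcal I},Y_{\mathcal I})\ge\Sigma+\sum_{t\in\mathcal I\text{ in a pause}}e_t,$$

where $e_t$ is the value of $e$ for $(X_t,Y_t)$.

Sum over the segments and average over $i$. Apart from the first and last pauses, each of the $pM$ window letters of a pause contributes $e_t-H(Y_t|X_t)/p\ge-\psi(p)/p$. Hence (20) is at least $(L/T)(\Sigma-M\psi(p))$, less a constant independent of $L$. Average over the phase, and use (1) and (18).

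For a super-symbol codebook, cut at a super-symbol boundary in each pause. The segments are then independent under $Q$, and no term involving $Y_w$ arises. ∎

### D.3 The case $0<d<\delta$

Take $\beta=\log((1-d)/d)$ and $f=0$. Use the backward channel $\mathrm{BSC}(d)$ for all pieces, as in (2). Then $\zeta=0$ and $\Phi(A)=H(A)+r\log(1-d)$. It follows that $J=I(A;A')$, which tends to $\log2$ as $r\to\infty$.

Here $e$ is the conditional divergence of $P_{X|Y}$ from $\mathrm{BSC}(d)$. It vanishes only for the joint distribution that defines $\Gamma(d)$. By compactness, $\psi(p)\to\Gamma(d)$ as $p\to\infty$.

Fix $\xi\in(0,1/3)$, and choose $r$ with $J\ge(1-\xi)\log2$. Suppose that $M\le(1-3\xi)\log N/\Gamma(d)$. If $\Lambda$ is a sufficiently large constant, then $\psi(\lfloor g/M\rfloor)\le(1+\xi)\Gamma(d)$ for all large $N$. By (19), the excess rate is at least

$$\frac{\xi\log2}{2r+\Lambda}-o(1).$$

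For every $\epsilon$ below this constant, $\mu^-(\epsilon)\ge(1-3\xi)/\Gamma(d)$. This proves the lower bound in (a).

### D.4 The case $\delta\le d<1/2$

Fix $d'\in(d,1/2)$ and take $\beta=\log((1-d')/d')$. Since $0<\beta<\log((1-\delta)/\delta)$,

$$a:=-\log\big((1-\delta)e^{-\beta}+\delta e^{\beta}\big)>0.$$

Write $\rho(X,Y)=X+Y(1-2X)$, and apply the variational inequality for divergence to $P_{X|Y=1}$. For $X\sim\mathrm{Bern}(\delta)$, this gives

$$I(X;Y)+\beta\,\mathbb E\rho(X,Y)\ge\beta\delta+a\,\mathbb P(Y=1).\tag{21}$$

Thus $\Phi_\delta=\beta\delta$ and $D_\delta=\delta$, attained by $Y\equiv0$. Moreover,

$$\psi(p)\le\max_{0\le u\le1}\{h(u)-pau\}=\log(1+e^{-pa})\le e^{-pa}.$$

Reproduce both $A$ and $A'$ by repeating their underlying bit, which we call $B$. Then $I_2\le\log2$ and $D_2=2r\delta$.

To bound $\Phi(A)$, take any test channel for $A$, so that $B\to A\to\hat A$ is a Markov chain. Let $n_e$ be the expected number of letters of $\hat A$ that differ from $B$. Given $B$, the letters of $A$ are independent, so (21) yields

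$$I(A;\hat A)+\beta\,\mathbb E\rho(A,\hat A)\ge I(B;\hat A)+r\beta\delta+an_e.$$

If $an_e<\log2$, a majority vote on $\hat A$ misses $B$ with probability at most $2\log2/(ar)$. Fano's inequality then gives $I(B;\hat A)\ge\log2-o(1)$ as $r\to\infty$. Whether or not $an_e<\log 2$, we obtain $\Phi(A)\ge r\beta\delta+\log2-o(1)$. We may therefore fix $r$ with $J\ge1/2$.

Since $D_{1/2}=d'$, the choice

$$f=\Big\lfloor\frac{(2rk+g)(d-\delta)}{d'-d}\Big\rfloor$$

gives $0\le\zeta<1$. It also gives $T\le C_1\Lambda k$, with $C_1$ independent of $\Lambda$.

Put $\Lambda=\lfloor1/(8C_1\epsilon)\rfloor$ and $p_0=\lceil a^{-1}\log(4\Lambda)\rceil$. If $M\le g/p_0$, then $M\psi(\lfloor g/M\rfloor)\le ge^{-ap_0}\le k/4$. By (19), the excess rate is at least

$$\frac{k/4-\beta}{C_1\Lambda k}>\epsilon$$

for large $N$. Hence $\mu^-(\epsilon)\ge\Lambda/(p_0\log2)\ge c/(\epsilon\log(1/\epsilon))$, which is the lower bound in (c).

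### D.5 Super-symbols and zero distortion

For $d>0$, use the source of D.3 or D.4, with $r$ fixed so that $J\ge1/2$. By Lemma 2, super-symbols of length at most $\Lambda k$ have excess rate at least $(k/2-\beta)/T$. This exceeds $\epsilon$ for large $N$ when $\Lambda=\lfloor c/\epsilon\rfloor$ and $c$ is small.

For $d=0$, take $r=1$ and $f=0$. The rate $R(P,Q,0)$ is the cross-entropy rate. Given the phase, any $g+1$ consecutive source letters are independent. A Markov codebook of order at most $g$, or a super-symbol codebook of length at most $g$, therefore has rate at least

$$\frac{2k\log2+g\,h(\delta)}{T}=\bar H(P)+\frac{k\,I(A;A')}{T}.$$

The excess rate is at least $I(A;A')/(\Lambda+2)$. Again take $\Lambda=\lfloor c/\epsilon\rfloor$. This proves the lower bounds in (b) and (d), and completes the proof of Theorem 2. ∎
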